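# How Much Can Gradient-Norm Ordering Help? The Tight Trade-off Between Scoring and Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to accelerate SGD is to score many examples by gradient norm, sort them, and train only on the hardest. We determine how much this can gain in linear regression with symmetric log-concave label noise. For spherical inputs in dimension $d$, we find, up to a universal constant, the smallest error of any algorithm that scores $N$ examples and trains on $T\ge d\,\mathrm{polylog}(N/d)$ of them. Whenever $T\ge N/d$, plain least-squares SGD attains it, without knowing the noise law, by pairing decreasing gradient norms with decreasing step sizes. For smaller $T$ a second regime can appear, in which the scores are more informative than the selected examples. Selection can change the exponent of the rate. With uniform noise, $d\,\mathrm{polylog}(N/d)$ steps reach error $O(d/N)$, while exact least squares on all the data has error of order $\sqrt{d/N}$.

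## 1 Introduction

We study the squared loss and the plain SGD update,

$$f_i(x)=\tfrac12(\langle a_i,x\rangle-y_i)^2,\qquad x\leftarrow x-\alpha\nabla f_i(x).$$

The examples are independent noisy measurements of a parameter $x^*\in\mathbb R^d$ and are drawn without reuse. The error of an algorithm is its final distance to $x^*$.

Xu and Mirzasoleiman (2023) proposed visiting examples by decreasing gradient norm, so that large gradients meet large step sizes, and dropping the low-ranked part of each batch. Their evidence consists of experiments and a comparison of one-epoch upper bounds. This leaves open how much the rule gains, and whether another use of the same gradient norms would gain more.

We answer both questions for noisy linear regression. Let $H(u)$ be the hazard rate of the noise magnitude at its upper $u$-quantile. With $N$ examples scored and $T$ trained on, the optimal squared error has order

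$$\frac{d}{U+V},\qquad U=N\int_{d/N}^{T/N}H(u)^2\,du,\qquad V=\frac Nd\,\max_{d/N\le u\le1}uH(u)^2. \tag{1}$$

Here $U$ is the information in the $T$ hardest examples, and $V$ is the information in the scores alone. Our conclusions are:

- **Decreasing gradient norms paired with decreasing step sizes give squared error $O(d/U)$.**
- No ordering, selection rule or optimizer improves on (1), even with knowledge of the noise law and unlimited computation.
- If $T\ge N/d$, then $V\le4U$, so the sorted rule is optimal. When $V$ dominates, a method that probes with scores is optimal.

## 2 Related Works

Selection by loss or gradient norm appears in Katharopoulos and Fleuret (2018) and Kawaguchi and Lu (2020). Das et al. (2024) show that it can speed up the approach to a neighborhood of the minimum loss. Berberidis et al. (2016) skip small-residual updates in online regression. Tao et al. (2020) study the asymptotic optimality of residual-based sampling in two-phase studies. Sorscher et al. (2022) and Kolossov et al. (2024) give asymptotic theories of data pruning. Work on permutations (Lu et al., 2022; Cha et al., 2023) concerns convergence to the minimizer of the training loss, which our rule can outperform.

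The closest statistical results assume that every example is fully observed, which is the endpoint $T=N$. There, Compton and Schramm (2026) match the optimal regression rate for unknown symmetric log-concave noise up to logarithms. Wang and Gao (2026) match it up to constants for one-dimensional location estimation. Our step sizes use inverse gaps between held-out quantiles, as Wang and Gao's weights do. Our lower bound separates a regular from an irregular part of the noise, as Compton and Schramm's does. It also uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and the accounting of Fisher information along a transcript (Barnes et al., 2020). For Gaussian noise, $d/V$ is the familiar derivative-free rate $d^2/N$ (Shamir, 2013).

This paper differs in treating scoring and training as separate budgets. To our knowledge, (1) is the first tight finite-sample law for this trade-off. It holds for each noise law in the class and against all adaptive selection rules.

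## 3 Optimal Ordering

The examples are i.i.d. with $y_i=\langle a_i,x^*\rangle-\varepsilon_i$. The residual and gradient are

$$r_i(x)=\varepsilon_i+\langle a_i,x-x^*\rangle,\qquad \nabla f_i(x)=r_i(x)a_i .$$

The *score* is $|r_i(x)|=\|\nabla f_i(x)\|/\|a_i\|$. For normalized inputs, sorting by score is sorting by gradient norm.

An **$(N,T)$-algorithm** starts from a point $x_0$, may be randomized, and adaptively interleaves two operations before returning $\hat x$.

- *Score*, at most $N$ times: choose any $x$, take a fresh example, and observe $r_i(x)$.
- *Open*, at most $T$ times: choose a previously scored example and observe $(a_i,y_i)$.

An SGD step requires opening its example. Our algorithms ignore the signs observed in scoring, but the lower bound allows them. Throughout, $2d\le T\le N$.

**Assumption 1.** The noise is independent of the input and has a symmetric log-concave density $p$ with variance $\sigma^2$.

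**Assumption 2.** For a known $B\ge1$ and all unit vectors $w$,

$$\|a\|^2\le Bd,\qquad \mathbb E\langle a,w\rangle^2\ge1/B,\qquad \mathbb E e^{|\langle a,w\rangle|/B}\le2 .$$

We call the inputs *spherical* if $d\ge6$ and $a$ is uniform on the sphere of radius $\sqrt d$. They satisfy Assumption 2 with $B=2$.

For $t\ge0$ in the interior of the support of $p$, and $0<u\le1$, define

$$P(t)=\Pr(|\varepsilon|>t),\quad h(t)=\frac{2p(t)}{P(t)},\quad H(u)=h(P^{-1}(u)),\quad \Phi(b,b')=\int_b^{b'}H(u)^2du .$$

The quantities $U$ and $V$ are those in (1).

### 3.1 Hardest Examples First

**Lemma 1.** Under Assumption 1:

(a) $H$ is continuous and nonincreasing, and $uH(u)$ is nondecreasing. Also $1/\sqrt3\le\sigma H(1)\le\sqrt2$ and $th(t)\ge\log(1/P(t))$. On $t\ge0$, the function $-p'/p$ is nondecreasing and lies between $0$ and $h$.

(b) For every real $z$, $\Pr(\varepsilon>z)\le\frac12P(t)e^{-h(t)(z-t)}$. If $th(t)\ge\frac12$, then also $p(z)\le\frac e2P(t)h(t)e^{-h(t)(z-t)}$.

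(c) Let $0<2b\le b'\le1$ and $\lambda\ge1$. Then $\Phi(b/\lambda,\min\{\lambda b',1\})\le5\lambda\Phi(b,b')$, and $uH(u)^2\le4\Phi(b,b')$ for $u\in[b,b']$.

The proof is in Appendix 6.1.

Intuitively, an example of rank $j$ among $N$ carries information $H(j/N)^2$, and by part (a) harder examples carry more. The hazard rate can be estimated from gaps between sorted scores, so the algorithm need not know $p$.

**Theorem 1 (Decreasing gradient norm with decreasing step size).** Under Assumptions 1 and 2, there are $A,C,c>0$, depending only on $B$, with the following property. If $T\ge Cd\log(2+\|x_0-x^*\|/\sigma)$, then Algorithm 1 is an $(N,T)$-algorithm, and with probability at least $0.99$,

$$\|\hat x-x^*\|\le C\sqrt{d/U}+\sigma e^{-c(T/d)^{1/4}} .$$

The proof is in Appendix 6.2. In the algorithm, $D$ tracks an upper bound on the error and $W$ estimates the information in a batch.

**Algorithm 1 (Sorted selection).** Inputs: $x_0,N,T$ and the constant $A$.

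*Warm start.* Take $\lfloor T/4\rfloor$ SGD steps on fresh examples with step size $1/(A^5d)$. Score $\lfloor T/4\rfloor$ more examples, and let $D$ be their median score divided by $A^2$.

*Rounds.* Round $j$ uses

$$S=\lfloor N/(8j^2)\rfloor,\qquad q=\lfloor T/(16j^2)\rfloor,\qquad M=A^4dj^2 .$$

Let $J$ be the largest $j$ with $q\ge32M$, and put $u_k=16^{-k}$. For $j=J,J-1,\dots,1$:

1. Score a pilot batch of $S$ examples at the current $x$. Call $k\ge1$ *available* if $u_kS\ge M$. For available $k$, let $t_k$ be the $\lceil u_kS\rceil$-th largest score, and let $s_k=t_k-t_{k-1}$, with $t_0=0$.
2. Let $K$ be the largest available $k$ with $s_1,\dots,s_k\ge AD$. If there is none, skip the round.
3. Set
$$k_0=\min\{K,\ \min\{k\ge1:u_kS\le q\}\},\quad n=\min\{S,q/u_{k_0}\},\quad W=n\sum_{k=k_0}^K\frac{u_k}{s_k^2}.$$
If $WD^2<M/A^3$, skip the round.
4. Score $n$ fresh examples at $x$. Keep those with score above $t_{k_0}$, up to the $4q$ largest.
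5. Visit the kept examples **in decreasing order of score**. On an example whose score was $t$, take an SGD step from the current iterate with step size
$$\alpha(t)=\frac1{AW}\sum_{k=k_0}^K\frac{\mathbf 1\{t>t_k\}}{s_kt_k}.$$
6. Replace $D$ by $(1-A^{-2})D$.

Return the last iterate.

Since $\alpha(t)$ is nondecreasing in $t$, the step sizes are nonincreasing along each sorted batch. The running time is $O(Nd+N\log N)$.

### 3.2 Arbitrary Ordering and Data Selection

**Theorem 2 (Lower bound for every algorithm).** Suppose Assumption 1 holds and the inputs are spherical. For every $(N,T)$-algorithm, even one that knows $p$, there is $x^*$ with $\|x^*-x_0\|\le\sigma$ such that, with probability at least $0.1$,

$$\|\hat x-x^*\|\ge c\sqrt{d/(U+V)} .$$

The constant $c>0$ is universal.

The proof, in Appendix 6.3, gives away at most $d/2$ extreme examples together with their noise. The remaining examples have finite Fisher information, even when $p$ does not. An opened example then informs about all directions, while a score informs about only one.

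### 3.3 Small Training Budgets

**Theorem 3 (Scores without gradients).** Suppose Assumption 1 holds and the inputs are spherical. There are universal $C_0,C$ such that, if $V\ge C_0U$ and $T\ge Cd\log(2+\|x_0-x^*\|/\sigma)$, an $(N,T)$-algorithm that knows $p$ has error at most $C\sqrt{d/V}$ with probability at least $0.99$.

For fixed $p$, let $\mathcal E(N,T)$ be the infimum of the errors that an $(N,T)$-algorithm can guarantee with probability $0.95$ for all $\|x^*-x_0\|\le\sigma$.

**Theorem 4 (The tight trade-off).** Suppose Assumption 1 holds, the inputs are spherical, and $Cd\log^4(eN/d)\le T\le N$. Then, with universal constants,

$$\mathcal E(N,T)^2\asymp\frac d{U+V}.$$

Algorithm 1 attains this order whenever $V=O(U)$, and in particular whenever $T\ge N/d$.

Both proofs are in Appendix 6.4.

## 4 Examples

For Gaussian noise, $\sigma^2H(u)^2\asymp\log(e/u)$. For Laplace noise, $H$ is constant. For $p(t)\propto(1-|t|)^{\beta-1}$ on $[-1,1]$, we have $H(u)=\beta u^{-1/\beta}$. Theorem 4 gives the following orders, with the noise scale and $\beta$ held fixed.

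| Noise | Optimal squared error |
|---|---|
| Laplace | $d/(T+N/d)$ |
| Gaussian | $d/(T\log(eN/T)+N/d)$ |
| $\beta>2$ | $d/(T(N/T)^{2/\beta}+N/d)$ |
| $\beta=2$ (triangular) | $d/(N\log(T/d))$ |
| $1\le\beta<2$ (uniform at $\beta=1$) | $(d/N)^{2/\beta}$ |

For $T\ge N/d$, selection therefore gains only a constant under Laplace noise, a logarithm under Gaussian noise, and a power of $N/T$ in the bounded examples.

In comparison, the least-squares solution on all $N$ examples has mean squared error $\sigma^2\,\mathbb E\operatorname{tr}(\sum_ia_ia_i^\top)^{-1}\ge\sigma^2d/N$. In the last row, Algorithm 1 beats it polynomially with only $O(d\log^4(eN/d))$ gradient steps.

## 5 Conclusion

In this model, sorting by decreasing gradient norm with decreasing step sizes is optimal as long as at least a $1/d$ fraction of the data may be trained on. The ordering helps by determining which examples are kept and which step sizes they receive.

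The result concerns the true parameter rather than the training loss, and we have not optimized the constants. It does not cover corrupted labels, where hard-example selection is known to fail (Mindermann et al., 2021). Nonlinear models remain open, as does the trade-off for non-spherical inputs.

## 6 Appendix

### 6.1 Proof of Lemma 1

Write $\bar F(z)=\Pr(\varepsilon>z)$. We use the standard fact that the tail function of a log-concave density is log-concave. Thus $p/\bar F$ is nondecreasing, and it equals $h$ on $t\ge0$.

(a) The density is continuous inside its support and nonincreasing on $t\ge0$. This gives the claims on $H$ and on $uH(u)=2p(P^{-1}(u))$. Integrating $(1-h(0)t)_+\le P(t)\le e^{-h(0)t}$ against $2t\,dt$ bounds $\sigma H(1)$. Next, $\log(1/P(t))=\int_0^th\le th(t)$.

Let $\psi=-p'/p$, using right derivatives. It is nonnegative and nondecreasing on $t\ge0$. Integrating $p(t+s)\le p(t)e^{-\psi(t)s}$ over $s\ge0$ gives $\psi\le h$.

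(b) The first bound is the tangent inequality for $\log\bar F$ at $t$. For $z\le t$, we have $p(z)\le h(t)\bar F(z)$. For $z>t$, the interval $[z-1/h(t),z]$ lies in $[-z,z]$, so $p(z)\le h(t)\bar F(z-1/h(t))$. Apply the first bound in each case.

(c) By (a), $\Phi(b,2b)\ge bH(b)^2/2$ and $\Phi(u/2,u)\ge uH(u)^2/2$. These give the second claim for $u\le2b$ and $u\ge2b$, respectively. They also give the first, because $\Phi(b/\lambda,b)\le\lambda bH(b)^2$ and $\Phi(b',\min\{\lambda b',1\})\le\lambda b'H(b')^2$. ∎

### 6.2 Proof of Theorem 1

Within this proof, $C$ and $c$ depend on $B$ but not on $A$, and $A$ is sufficiently large. The constants in the theorem may depend on $A$. Write $\Delta=x-x^*$, $v=\langle a,\Delta\rangle$, $r=\varepsilon+v$ and $Q(t)=\Pr(|r|>t)$. Since $p$ is symmetric and unimodal, $Q\ge P$.

The algorithm scores at most $T/2+N\pi^2/24\le N$ examples and opens at most $T/4+T\pi^2/24\le T$.

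**Step 1: the warm start.** A step of size $\alpha=1/(A^5d)$ satisfies

$$\mathbb E\|\Delta_{\rm new}\|^2\le(1-\alpha/B)\|\Delta\|^2+\alpha^2\sigma^2Bd .$$

By the condition on $T$, the warm start ends with $\mathbb E\|\Delta\|^2\le2B^2\sigma^2/A^5$. Hence $\|\Delta\|\le\sigma/(6A^2)$ with probability $1-C/A$.

On this event, $Q(\sigma/6)\ge1-\sqrt2/6>3/4$ and $Q(3\sigma)\le2/9$. So the median score lies in $[\sigma/6,3\sigma]$ with probability $1-C/T$. This establishes the invariant

$$\|\Delta\|\le D\le3\sigma/A^2. \tag{2}$$

Now fix round $j$ and condition on a past satisfying (2).

**Step 2: the pilot.** Each $Q(t_k)$ is an order statistic of $S$ uniform variables. Chebyshev's inequality for binomials gives

$$u_k/2\le Q(t_k)\le2u_k \tag{3}$$

except with probability $4/(u_kS)$. Thus (3) holds for all available $k$ with probability at least $1-5/M$. Condition on such a pilot.

If $h(t)\le1/(BD)$, then Lemma 1(b) and Assumption 2 give

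$$Q(z)\le P(t)e^{-h(t)(z-t)}\,\mathbb Ee^{h(t)|v|}\le2P(t)e^{-h(t)(z-t)}. \tag{4}$$

Put $h_k=h(t_k)$. We prove by induction that, for $0\le k\le K$,

$$u_k/4\le P(t_k)\le2u_k,\qquad h_k\le640/(AD). \tag{5}$$

The case $k=0$ follows from (2) and Lemma 1(a). Assume (5) at $k-1$. Applying (4) with $t=t_{k-1}$ and $z=t_k$, and using (3), gives $h_{k-1}s_k\le\log128<5$. For $t'=P^{-1}(u_k/4)$, Lemma 1(a) then gives

$$h(t')\le128h_{k-1}\le640/s_k\le640/(AD).$$

If $t_k>t'$, then (4) at $t'$ would give $Q(t_k)<u_k/2$. So $t_k\le t'$. Together with $P\le Q$, this proves (5) and $h_ks_k\le640$.

For any available $k\le K+1$, we have $P(t_k)\le2u_k\le P(t_{k-1})/2$. Since $p$ is nonincreasing, $s_k\ge1/(2h_{k-1})$. For $k=1$, which is available because $S\ge32M$, this gives $s_1\ge\sigma/3\ge AD$. Hence $K$ exists. We also obtain

$$\tfrac12\le h_ks_k\le640,\qquad s_l\le1280s_k,\qquad 1/s_k\ge cH(u_k)\qquad(1\le k\le l\le K). \tag{6}$$

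If $K+1$ is available, then in addition $s_K\le1280s_{K+1}$.

**Step 3: one example.** Suppose the round is not skipped. By construction, $nu_K\ge M$ and $nu_{k_0}\le q$. Sums over $k$ below run from $k_0$ to $K$. Define

$$g_k(r)=\frac{r\mathbf 1\{|r|>t_k\}}{s_kt_k},\qquad G(r)=\alpha(|r|)r=\frac{\sum_kg_k(r)}{AW},\qquad I_k=\frac{u_k}{s_k^2},$$

so that $W=n\sum_kI_k$.

Let $\omega=e^{|v|/(4BD)}$. Then $\omega\ge e^{h_k|v|}$ and $\mathbb E\omega^4\le2$. By Hölder's inequality, $\mathbb E[\omega|\langle a,w\rangle\langle a,w'\rangle|]\le C\|w\|\|w'\|$ for fixed $w,w'$.

Since $t_kh_k\ge s_kh_k\ge1/2$, Lemma 1(b) bounds the density of $|r|$ at $z$, given $a$, by

$$C\omega\,u_kh_ke^{-h_k(z-t_k)}. \tag{7}$$

For $k\le l$, this yields

$$\mathbb E[g_kg_l\mid a]\le C\omega\,4^{k-l}(t_l/t_k)\sqrt{I_kI_l}.$$

By (6), $t_l/t_k\le1+1280(l-k)$. Summing over $k$ and $l$ gives

$$\mathbb E[G^2\mid a]\le\frac{C\omega}{A^2nW}. \tag{8}$$

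For any deterministic vector function $b(z)$, (7) and $t_k\ge s_k$ give

$$\mathbb E\alpha(|r|)\le\frac C{An},\qquad \mathbb E\big[\alpha(|r|)\langle a,b(|r|)\rangle^2\big]\le\frac{C\sup_z\|b(z)\|^2}{An}. \tag{9}$$

Moreover, $W\ge nI_k$ implies $\sup\alpha\le\sum_k1/(Anu_k)\le2/(AM)$. In particular, $\alpha\|a\|^2\le1$.

We next bound the mean update. For $v\ge0$ and $t\ge0$,

$$\mathbb E[r\mathbf 1\{|r|>t\}\mid a]=\int_t^\infty z\,[p(z-v)-p(z+v)]\,dz=t\Pr(t-v<\varepsilon\le t+v)+\int_{t-v}^{t+v}\bar F .$$

The integrand in the middle is nonnegative, so this quantity is nonincreasing in $t$. At $t=t_k$ it is at least $t_kp(t_k)\min\{v,t_k\}$. By Lemma 1(b), it is at most $C\omega v\,t_ku_kh_k$. Using symmetry in $v$ and $t_k\ge AD$, we get

$$v\,\mathbb E[g_k\mid a]\ge cI_k|v|\min\{|v|,AD\},\qquad \big|\mathbb E[g_k\mathbf 1\{|r|>z\}\mid a]\big|\le CI_k\omega|v| .$$

Also,

$$\mathbb E[|v|\min\{|v|,AD\}]\ge\mathbb Ev^2-\mathbb Ev^4/(AD)^2\ge\|\Delta\|^2/(2B).$$

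Therefore $\mu(z)=n\,\mathbb E[G(r)\mathbf 1\{|r|>z\}a]$ satisfies $\|\mu(z)\|\le C\|\Delta\|/A$ and $\langle\mu(0),\Delta\rangle\ge c\|\Delta\|^2/A$. Expanding the square gives, for some $c_1=c_1(B)>0$,

$$\|\Delta-\mu(0)\|\le(1-c_1/A)D. \tag{10}$$

**Step 4: one sorted batch.** The number of scores above $t_{k_0}$ is binomial with mean at most $2q$. It exceeds $4q$ with probability at most $1/q$, so it suffices to analyze the update without the cap.

Let $r_i$ be the residuals at the start $x$ of the batch, and put

$$\alpha_i=\alpha(|r_i|),\qquad X(z)=\sum_{i=1}^nG(r_i)\mathbf 1\{|r_i|>z\}a_i .$$

The test in line 3 says $d/W\le D^2/(Aj^2)$. By (8), $\mathbb E\|X(0)-\mu(0)\|^2\le CD^2/(A^3j^2)$. Hence, with probability $1-C/(Aj^2)$,

$$\|X(0)-\mu(0)\|\le c_1D/(4A). \tag{11}$$

The actual steps use current residuals, and we must bound the difference. Ties have probability zero. Temporarily index the batch in sorted order, let $x^{(i)}$ be the iterates, and put

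$$E_i=x^{(i)}-x+\sum_{l\le i}G(r_l)a_l .$$

With $\xi=\langle a_i,E_{i-1}\rangle$ and $\xi'=\langle a_i,X(|r_i|)\rangle$, the update is $E_i=E_{i-1}-\alpha_i(\xi-\xi')a_i$. Since $\alpha_i\|a_i\|^2\le1$,

$$\|E_i\|^2\le\|E_{i-1}\|^2+\alpha_i(\xi'^2-\xi^2).$$

Summing and returning to the unsorted indices gives $\|E_n\|^2\le2Y+2Z$, where

$$Y=\sum_i\alpha_i\langle a_i,\mu(|r_i|)\rangle^2,\qquad Z=\sum_i\alpha_i\big\langle a_i,X(|r_i|)-\tfrac{n-1}n\mu(|r_i|)\big\rangle^2 .$$

Given example $i$, the inner product in $Z$ is a centered sum of $n-1$ independent terms. By (8), its variance is at most $Cd/(A^2W)$. Then (9) gives $\mathbb EZ\le CD^2/(A^4j^2)$.

The terms of $Y$ are independent, nonnegative and at most $CD^2/(A^7j^2)$. By (9), $\mathbb EY\le CD^2/A^3$, so $\operatorname{Var}Y\le CD^4/(A^{10}j^2)$.

Markov's inequality for $Z$ and Chebyshev's for $Y$ now give $\|E_n\|\le CDA^{-3/2}$ with probability $1-C/(Aj^2)$. The new error is $\Delta-X(0)+E_n$. By (10) and (11), its norm is at most

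$$\big(1-3c_1/(4A)+CA^{-3/2}\big)D\le(1-A^{-2})D .$$

Thus (2) is preserved. Skipped rounds preserve it trivially.

**Step 5: which rounds are skipped.** If $K+1$ is available, then $s_{K+1}<AD$, so $s_K\le1280AD$. Hence $WD^2\ge M/(1280A)^2\ge M/A^3$, and the round is not skipped.

Otherwise $u_KS<16M\le q$. Then $n=S$ and $u_{k_0-1}\ge q/S$. By (6) and the monotonicity of $H$,

$$W\ge cS\sum_ku_kH(u_k)^2\ge cS\,\Phi(16M/S,\ q/S).$$

Here $S\ge N/(16j^2)$, $q/S\ge T/(4N)$ and $16M/S\le256A^4j^4d/N$. Since $q\ge32M$, Lemma 1(c) applies and gives $W\ge cU/(A^4j^6)$. So round $j$ can be skipped only if

$$D\le CA^{5/2}j^4\sqrt{d/U}.$$

The failure probabilities sum to at most $0.01$. If the last skipped round is $j$, the final $D$ is at most

$$CA^{5/2}j^4(1-A^{-2})^{j-1}\sqrt{d/U},$$

and the prefactor is bounded uniformly in $j$. If no round is skipped, the final $D$ is at most $\sigma(1-A^{-2})^J$, where $J\ge c(T/d)^{1/4}/A$. The theorem follows from (2). ∎

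### 6.3 Proof of Theorem 2

Constants in this section are universal. Put $\eta=d/(8N)$ and $\Lambda=\max_{\eta\le u\le1}uH(u)^2$. Lemma 1(a) gives $N\Lambda\le8dV$.

For $0<b\le1$, define

$$p_b(t)=p(t)\min\{1,P(|t|)/b\}^2 .$$

This function has mass $1-2b/3$. It is absolutely continuous, since it is unimodal, locally Lipschitz inside the support, and tends to zero at its ends. By Lemma 1(a), $|p_b'(t)|\le3h(|t|)p_b(t)$. Substituting $u=P(|t|)$ gives

$$\int_{P(|t|)<b}\frac{p_b'^2}{p_b}\le9\int_0^b\frac{(uH(u))^2}{b^2}\,du\le9bH(b)^2. \tag{12}$$

Let $\rho$ be the probability density proportional to $p_\eta$, and let $\varphi=-\rho'/\rho$.

**Lemma 2 (Information in one score).** Let $a$ be spherical and let $\varepsilon\sim\rho$ be independent of it. For every fixed $\Delta$, with $r=\varepsilon+\langle a,\Delta\rangle$,

$$\mathbb E\big\|\mathbb E[\varphi(\varepsilon)a\mid r]\big\|^2\le C\Lambda .$$

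*Proof.* The case $\Delta=0$ is immediate. Otherwise put $\delta=\|\Delta\|$ and $\zeta=\langle a,\Delta\rangle/\delta$. Define the linear operator

$$\mathcal Lg=\mathbb E\left[\frac{\zeta g(\varepsilon)}{p_\eta(\varepsilon)}\ \Big|\ r\right]=\frac{\mathbb E_\zeta[\zeta g(r-\delta\zeta)]}{\mathbb E_\zeta[p_\eta(r-\delta\zeta)]}.$$

Given $(\zeta,\varepsilon)$, the part of $a$ orthogonal to $\Delta$ has mean zero. So it suffices to bound $\mathbb E(\mathcal Lp_\eta')^2$.

The density of $\zeta$ is $\gamma(z)\propto(1-z^2/d)^{(d-3)/2}$. Put

$$\ell(z)=\frac{(z\gamma(z))'}{\gamma(z)}=1-\frac{(d-3)z^2}{d-z^2}.$$

The variable $\zeta^2/(d-\zeta^2)$ is a ratio $\chi_1^2/\chi_{d-1}^2$ of independent chi-squares. Hence $\mathbb E\ell(\zeta)^2=3(d-3)/(d-5)-1\le8$.

For absolutely continuous $g$ with $0\le g\le p_\eta$, integration by parts in $\zeta$ gives $\mathcal Lg'=\delta^{-1}\mathbb E[\ell(\zeta)g(\varepsilon)/p_\eta(\varepsilon)\mid r]$. Therefore

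$$\mathbb E(\mathcal Lg')^2\le C\delta^{-2}\int g. \tag{13}$$

If $H(1)\ge1/\delta$, taking $g=p_\eta$ proves the lemma. Otherwise let $u$ be the smallest number in $[\eta,1]$ with $H(u)\le1/\delta$, and let $t=P^{-1}(u)$. Decompose

$$p_\eta'=(p_\eta-p_u)'+p_u'\mathbf 1_{\{|\cdot|>t\}}+R,\qquad R=p'\mathbf 1_{[-t,t]} .$$

The first term vanishes if $u=\eta$. If $u>\eta$, then $H(u)=1/\delta$, and (13) bounds its contribution by $CuH(u)^2\le C\Lambda$. Jensen's inequality and (12) give the same bound for the second term.

For the third term, condition also on $|\zeta|$ and write $w=\delta|\zeta|$. This gives

$$\mathbb E(\mathcal LR)^2\le C\,\mathbb E\left[\zeta^2\int\frac{(R(y-w)-R(y+w))^2}{p_\eta(y-w)+p_\eta(y+w)}\,dy\right]. \tag{14}$$

Let $\bar h(y)=h(\min\{|y|,t\})\le1/\delta$, so that $|R|\le\bar hp_\eta$. For $0\le y\le y'\le t$, Lemma 1(a) gives

$$1\le h(y')/h(y)\le P(y)/P(y')\le e^{(y'-y)/\delta}.$$

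Thus $\log\bar h$ is $1/\delta$-Lipschitz. With $|dR|$ denoting the variation measure of $R$, the fraction in (14) is at most

$$\max_\pm\bar h(y\pm w)\,|R(y-w)-R(y+w)|\le e^{2|\zeta|}\int_{[y-w,y+w]}\bar h\,|dR| .$$

Its integral over $y$ is therefore at most $2we^{2|\zeta|}\int\bar h\,|dR|$.

Cover $[-t,t]$ by the sets $\{b\le P(|y|)\le2b\}$, for $b=2^iu\le1$ and $i\ge0$. On each half of such a set, $|R|$ is a product of two monotone functions, $|p'/p|\le H(b)$ and $p\le bH(b)$. The variation of $R$ there, including jumps at $0$ and $\pm t$, is at most $CbH(b)^2$. Consequently,

$$\int\bar h\,|dR|\le C\sum_bbH(b)^3\le C\sum_b\min\{b\delta^{-3},\ \Lambda^{3/2}b^{-1/2}\}\le C\Lambda/\delta,$$

where the last sum is split at $b=\Lambda\delta^2$. So (14) is at most $C\Lambda\,\mathbb E[|\zeta|^3e^{2|\zeta|}]\le C\Lambda$. ∎

We now prove the theorem. Translate so that $x_0=0$, and draw $x^*\sim\mathcal N(0,\tau^2I_d)$, where $\tau=c_2/\sqrt{U+V}$ for a small constant $c_2$.

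**Step 1: remove the irregular examples.** Independently mark each of the $N$ examples *irregular* with probability $1-p_\eta(\varepsilon_i)/p(\varepsilon_i)$. Their expected number is $d/12$, so with probability at least $5/6$ there are at most $d/2$. Work on this event.

Condition on the algorithm's randomness, the marks, the pairs $(a_i,\varepsilon_i)$ of the irregular examples, and the projection of $x^*$ onto the span of their inputs. The irregular examples are now fixed. The regular examples are i.i.d., with spherical inputs and noise density $\rho$.

Let $\Pi$ project onto the orthogonal complement of that span, which has dimension $m\ge d/2$. Then $\theta=\Pi x^*$ is $\mathcal N(0,\tau^2I_m)$ on this subspace.

**Step 2: bound the information in the transcript.** Define

$$\Gamma=\sum_{i\ \rm regular}\varphi(\varepsilon_i)a_i,\qquad \bar\Gamma=\mathbb E[\Gamma\mid x^*,\text{all observations}].$$

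Fix $x^*$. Each operation is determined by earlier observations and reveals a function of one example. The examples therefore remain conditionally independent.

Consider the martingale of conditional expectations of $\Gamma$, which starts at zero. Scoring a regular example adds $\nu_i=\mathbb E[\varphi(\varepsilon_i)a_i\mid r_i]$, computed at the chosen scoring point. Opening it adds $\varphi(\varepsilon_i)a_i-\nu_i$. Operations on irregular examples add nothing. Orthogonality of the increments and Lemma 2 give

$$\mathbb E\|\bar\Gamma\|^2\le CN\Lambda+d\ \mathbb E\sum_{i\ \rm regular,\ opened}\varphi(\varepsilon_i)^2 .$$

Opened examples with $P(|\varepsilon_i|)>T/N$ contribute at most $9TH(T/N)^2\le36U$ to the sum. By (12) and Lemma 1(c), all regular examples with $P(|\varepsilon_i|)\le T/N$ together contribute, in expectation, at most

$$CN\big(\eta H(\eta)^2+\Phi(\eta,T/N)\big)\le CU .$$

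Hence $\mathbb E\|\bar\Gamma\|^2\le Cd(U+V)$.

**Step 3: convert information to error.** Let $w=\Pi\hat x/\|\Pi\hat x\|$, with $w=0$ if $\Pi\hat x=0$. A regular label has density $\rho(\langle a_i,x^*\rangle-y_i)$. Since $w$ is bounded and $\rho'$ is integrable, $\mathbb E[w\mid\theta]$ can be differentiated under the integral. Gaussian integration by parts gives, for small $c_2$,

$$\mathbb E\langle w,\theta\rangle=-\tau^2\,\mathbb E\langle w,\Gamma\rangle=-\tau^2\,\mathbb E\langle w,\bar\Gamma\rangle\le C\tau^2\sqrt{d(U+V)}\le0.01\,\tau\sqrt m .$$

Call $\|\hat x-x^*\|>0.01\tau\sqrt d$ a *failure*, and let $\beta$ be its conditional probability. Without failure, $\langle w,\theta\rangle\ge\|\theta\|-0.02\tau\sqrt d$. In all cases, $\langle w,\theta\rangle\ge-\|\theta\|$. Since $\mathbb E\|\theta\|\ge\tau\sqrt{2m/\pi}$, Cauchy–Schwarz gives

$$\mathbb E\langle w,\theta\rangle\ge\tau\sqrt m\,\big(0.79-0.03-2\sqrt\beta\big).$$

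So $\beta\ge0.14$, and the unconditional failure probability exceeds $0.11$.

Finally, $U\ge(T-d)H(1)^2\ge d/(3\sigma^2)$. Hence $\Pr(\|x^*\|>\sigma)\le3c_2^2\le0.01$. Some fixed $x^*$ with $\|x^*\|\le\sigma$ therefore has failure probability at least $0.1$. ∎

### 6.4 Proof of Theorems 3 and 4

**A probing step.** Fix $u\le e^{-2}$, and put $t=P^{-1}(u)$ and $h=H(u)$, so that $th\ge2$. Let $\zeta$ be one coordinate of $a$. At distance $\delta$ from $x^*$, a score exceeds $t$ with probability $Q_\delta=\Pr(|\varepsilon+\delta\zeta|>t)$. We have

$$\partial_\delta Q_\delta=\mathbb E\big[|\zeta|\,\big(p(t-\delta|\zeta|)-p(t+\delta|\zeta|)\big)\big],$$

and the integrand is nonnegative.

Suppose $\delta\in[4/h,6/h]$. The event $|\zeta|\in[1/2,2/3]$ has probability at least $c$, and on it $2/h\le\delta|\zeta|\le2t$. There,

$$p(t-\delta|\zeta|)\ge p(t)=\frac{uh}2,\qquad p(t+\delta|\zeta|)\le\frac u{2\delta|\zeta|}\le\frac{uh}4 .$$

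So $\partial_\delta Q_\delta\ge cuh$ on this interval, while Lemma 1(b) gives $Q_\delta\le Cu$. Take $n$ scores, clip their exceedance frequency to the range of $Q_\delta$ on the interval, and invert. This estimates $\delta$ with mean squared error at most $C/(nuh^2)$.

Now suppose $\|x-x^*\|\le1/h$. For each coordinate vector $b_i$, the distances $\delta_i^\pm$ from $x\pm5b_i/h$ to $x^*$ lie in $[4/h,6/h]$, and

$$\langle x-x^*,b_i\rangle=\frac h{20}\big((\delta_i^+)^2-(\delta_i^-)^2\big).$$

Estimating all these distances takes $2dn$ scores and yields a point $x'$ with

$$\mathbb E\|x'-x^*\|^2\le\frac{Cd}{nuh^2}. \tag{15}$$

**Proof of Theorem 3.** Let $u^\circ$ attain the maximum in $V$. Since $U\ge\frac d2H(d/N)^2\ge\frac d2H(u^\circ)^2$, the condition $V\ge C_0U$ implies $Nu^\circ\ge C_0d^2/2$. Put $\bar u_0=\min\{u^\circ,e^{-2}\}$. Then

$$N\bar u_0\ge cC_0d^2,\qquad N\bar u_0H(\bar u_0)^2\ge cdV .$$

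Let $L$ be the largest integer with $2^{-L}H(\bar u_0)\ge H(e^{-2})$. For $1\le l\le L$, choose $\bar u_l\in[\bar u_0,e^{-2}]$ with $H(\bar u_l)=2^{-l}H(\bar u_0)$. Lemma 1(a) gives $\bar u_l\ge2^l\bar u_0$ and $H(\bar u_L)\le C/\sigma$.

Run the warm start of Algorithm 1. For large $A$, it reaches error at most $1/H(\bar u_L)$ with probability $0.999$. Then apply the probing step for $l=L,\dots,0$, with $u=\bar u_l$ and $n=\lceil2^{-l/2}N/(32d)\rceil$. For large $C_0$, we have $L\le\log_2(N/d)$ and $N/d$ is large, so these steps use at most $N/2$ scores.

If stage $l$ starts within $1/H(\bar u_l)$ of $x^*$, then by (15) it ends with mean squared error at most

$$\frac{C\,2^{-l/2}d^2}{N\bar u_0H(\bar u_l)^2}.$$

For $l\ge1$, it therefore misses the next radius $1/(2H(\bar u_l))$ with probability at most $C2^{-l/2}/C_0$. These probabilities sum to at most $0.001$ for large $C_0$. Stage $0$ has mean squared error at most $Cd/V$, and Markov's inequality finishes the proof. ∎

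**Proof of Theorem 4.** The lower bound is Theorem 2.

Since $H(u)\le H(1)/u$, we have $\sqrt{d/U}\ge\sigma d/(\sqrt2N)$. So for $T\ge Cd\log^4(eN/d)$, the first term in Theorem 1 dominates the second. The upper bound follows from Theorem 1 when $V<C_0U$, and from Theorem 3 otherwise.

Finally, suppose $T\ge N/d$. For $d/N\le u\le T/N$, Lemma 1(c) gives $NuH(u)^2\le4U$. For $u>T/N$, we have $(N/d)\,uH(u)^2\le TH(T/N)^2\le4U$. Thus $V\le4U$, and Algorithm 1 attains the optimal order. ∎
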